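# Optimal Time-Frequency Kernels on Radial Trees: Convergence and the Constant 3/2

Claude

*Autonomous unpublished manuscript*

*Abstract*—The optimal-kernel time-frequency distribution of Baraniuk and Jones is defined by a continuous linear program over radially nonincreasing kernels. It is computed from a discrete program in which the rays are replaced by the branches of a tree. We ask whether the discrete optimal value converges to the continuous one as the grid is refined. We consider trees whose edges join neighboring samples of a square grid and whose branches approach straight rays. If the branches are shortest paths, convergence fails: in the worst case over signals, the tree acts as though the kernel volume were multiplied by at least 3/2. More generally, convergence for all signals requires that, for each $s<3/2$, a positive fraction of the branches be more than $s$ times as long as shortest paths. Both constants are best possible. We give an explicit tree that meets the length bound and converges for all signals. On a grid of side $2n+1$, its error is $O(n^{-1}\log^2 n)$ for each fixed volume, window, and signal of finite rms duration and bandwidth. The fast algorithm of Baraniuk and Jones applies to it unchanged.

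## I. INTRODUCTION

A bilinear time-frequency distribution weights the ambiguity function (AF) $A$ of a signal by a kernel $\Phi$ and takes the Fourier transform

$$\frac1{2\pi}\iint A(\theta,\tau)\,\Phi(\theta,\tau)\,e^{-j\theta t-j\tau\omega}\,d\theta\,d\tau. \tag{1}$$

Baraniuk and Jones [1], [2] adapt the kernel to the signal by solving a linear program. Rescale a square window of the ambiguity plane to $W=[-1,1]^2$, and write $B$ for $|A|^2$ and $\psi$ for $|\Phi|^2$. Their design problem is the following.

**Continuous Linear Program (LPC)**

$$V(B,\alpha)=\sup_\psi\int_W B\psi \tag{2}$$

subject to $0\le\psi\le1$, $\psi$ nonincreasing along rays from the origin, and $\int_W\psi\le\alpha$.

In computation, the kernel is sampled on the grid $\{-n,\dots,n\}^2$. The rays are replaced by the branches of a spanning tree $\mathcal T_n$, in which node $k$ has parent $p(k)$.

**Discrete Linear Program (LPD)**

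$$V_n(B,\alpha)=\max_\Psi\ n^{-2}\sum_k B(k/n)\Psi(k) \tag{3}$$

subject to $\Psi(0)=1$, $0\le\Psi(k)\le\Psi[p(k)]$, and $n^{-2}\sum_k\Psi(k)\le\alpha$.

For any tree with $Q$ nodes, the condensing sort and select algorithm (CSSA) of [1] solves LPD exactly in $O(Q\log Q)$ time. This leaves a prior question: *for which trees does $V_n$ converge to $V$?*

Trees that approximate rays have been studied in digital geometry, where the measure of quality is the distance from a branch to the corresponding line segment. For monotone four-neighbor trees without dead ends, the optimal distance is $\Theta(\log n)$ [3], [4]. It becomes bounded if branches may wind [4] or if dead ends are allowed [5], and the best constant in the latter case is known [6]. One might expect any of these trees to make LPD converge. We show that none of the monotone ones does. A branch can lie close to a ray and still be charged the wrong amount of kernel volume. Choné and Le Meur [7] found a related failure for discretized convexity constraints, where the discrete feasible set is too small. Here it is too large.

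Section II reduces the question to one about weak limits of kernels. Section III finds the least possible worst-case error of a shortest-path tree. Section IV shows how long the branches of a convergent tree must be, and Section V constructs a tree that meets this bound. Two longer proofs are placed in the appendices.

## II. PROBLEM FORMULATION

### A. Preliminaries

Write $\|(x,y)\|=\max(|x|,|y|)$. For $j\ge1$, the $8j$ nodes with $\|k\|=j$ form *ring* $j$. Every tree $\mathcal T_n$ is rooted at the origin and satisfies $\|k-p(k)\|=1$, so each edge joins a node to one of its eight neighbors. The *depth* $d(k)$ is the number of edges from the root to $k$. Thus $d(k)\ge\|k\|$.

A node counts among its own ancestors and descendants. A *rooted subtree* is a nonempty set of nodes that contains all ancestors of its members. By its level sets, every feasible kernel of LPD is a convex combination of indicators of rooted subtrees.

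*Definition 1:* A family $(\mathcal T_n)$ is *radial* if there are numbers $e_n=o(n)$ such that every ancestor of every node $k$ lies within distance $e_n$ of the segment $[0,k]$. It is a *shortest-path* family if $d(k)=\|k\|$ for all $k$.

By *signal data* we mean a function $B(z)=|A(\rho z)|^2$ on $W$, where $A$ is the AF of a finite-energy signal and $\rho>0$ sets the window size. Signal data are continuous.

*Definition 2:* A family is *consistent* if $V_n(B,\alpha)\to V(B,\alpha)$ for all signal data $B$ and all $\alpha>0$. Its *inflation* $\kappa\in[1,\infty]$ is the infimum of the numbers $c\ge1$ such that

$$\limsup_{n\to\infty}V_n(B,\alpha)\le V(B,c\alpha) \tag{4}$$

for all such $B$ and $\alpha$.

A consistent family has $\kappa=1$.

### B. Limit Kernels

Call $\psi$ a *limit kernel* if, along some subsequence, there are tree-nonincreasing kernels $0\le\Psi_n\le1$ for which $n^{-2}\sum_k\Psi_n(k)\delta_{k/n}$ converges weakly to $\psi(z)\,dz$. Every sequence of kernels has such a subsequence. We pass to subsequences without comment.

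Extend $\psi$ by zero outside $W$. Its *envelope* $\psi^*(z)=\operatorname{ess\,sup}_{t\ge1}\psi(tz)$ is the least radially nonincreasing function above it, up to null sets. The following lemma is proved in Appendix I.

*Lemma 1:* For a radial family and $c\ge1$, inequality (4) holds for all signal data and all $\alpha>0$ if and only if every limit kernel satisfies

$$\int\psi^*\le c\int\psi. \tag{5}$$

The *profile* of $\psi$ is $\nu(r)=r\int_{\partial W}\psi(r\zeta)\,d\zeta$. For rooted subtrees, it is the weak limit of $1/n$ times the number of nodes in ring $\lfloor rn\rfloor$. The whole grid has profile $8r$. Since $\nu(s)/s\le\int_{\partial W}\psi^*(r\zeta)\,d\zeta$ for almost all $s\ge r$, Lemma 1 gives, for finite $\kappa$,

$$E[\nu]:=\int_0^1 r\operatorname*{ess\,sup}_{s\ge r}\frac{\nu(s)}s\,dr\ \le\ \kappa\int_0^1\nu(r)\,dr. \tag{6}$$

In particular, if $\kappa=1$, then $\nu(r)/r$ is nonincreasing for every limit kernel.

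## III. SHORTEST-PATH TREES

*Theorem 1:* Every radial shortest-path family has $\kappa\ge3/2$. There is such a family with $\kappa=3/2$.

### A. The Effect of a Fork

The following example explains the constant. A branch of a shortest-path tree holds one node per ring, so its share of a ring decays like $1/r$ and then doubles at a fork. Suppose it forks at radii $R,R/2,R/4,\dots$, and keep only a short stub of each side branch. Between $R/2$ and $R$, this subtree has length $R/2$, while its envelope has height $2/R$ and volume $3R/4$. The ratio is $3/2$. The proof must rule out any gain from spacing the forks irregularly.

A *skeleton* is a finite rooted tree whose edges are intervals of radii. It starts as a single edge at radius 0, the radius increases along every edge, and all leaves lie at a common radius of at most 1. Its branch points are called *forks*. Rooted subtrees $S$ of a skeleton may end in the middle of edges. Let $N_S(r)$ be the number of points of $S$ at radius $r$, and let $|S|=\int N_S$ be its length.

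*Lemma 2:* For each $c<3/2$ there are constants $C$ and $\beta<1$ with the following property. Suppose the forks of a skeleton are binary and lie at radii at least $a_0\in(0,1)$, and that consecutive forks have radii in ratio at least $9/8$. If $E[N_S]\le c|S|$ for every rooted subtree $S$, then the skeleton has at most $Ca_0^{-\beta}$ leaves.

The proof is in Appendix II. The lemma says that a tree of inflation below $3/2$ branches too slowly to fill the plane.

### B. The Lower Bound

Suppose $\kappa<3/2$. Fix $\epsilon\in(0,1/20)$ with $c=\kappa(1+9\epsilon)<3/2$, and let $q=1+\epsilon$. For a large integer $J$, put $a_j=q^{j-J-2}$ and $r_j=\lfloor a_jn\rfloor$. For $0\le j\le J+1$, let *level* $j$ consist of the nodes of ring $r_j$ that have a descendant in ring $r_{J+1}$.

*Claim 1:* For large $n$, level $J$ has at least $n$ nodes. A set $X$ of nodes at level $j<J$ has at most $6|X|+o(n)$ descendants at level $j+1$.

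*Proof:* Suppose level $J$ has $\xi n+o(n)$ nodes. Take all nodes in rings $r_{J+1},\dots,n$, together with their ancestors. The profile has $E[\nu]=4$ and volume at most $\xi+4(1-q^{-4})$. By (6), $\xi>1$.

Next, suppose $|X|/n\to\xi$ and that $X$ has $\upsilon n+o(n)$ descendants at level $j+1$. Continue each of these by one path to ring $r_{j+2}$, and add all ancestors. Then $E[\nu]\ge\upsilon a_j/2$, and the volume is at most $a_j[\xi+\upsilon(q^2-1)]$. Since $q^2-1<1/6$, inequality (6) gives $\upsilon\le6\xi$. □

Assign a skeleton to each node at level 0 as follows. Each of its descendants at level $j\le J$ contributes an interval $[a_j,a_{j+1}]$, attached to the interval of its ancestor at level $j-1$. The interval at level 0 is extended back to radius 0.

By Claim 1, any $o(n)$ nodes at level 0 account for $o(n)$ nodes at level $J$, and only $o(n)$ skeletons have more than $2\cdot6^J$ leaves. The remaining skeletons have finitely many shapes. Level 0 has at most $8a_0n$ nodes. Hence, along a subsequence, some shape with at least $1/(9a_0)$ leaves occurs at $\xi n+o(n)$ nodes, where $\xi>0$.

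*Claim 2:* Every rooted subtree $S$ of this skeleton satisfies

$$E[N_S]\le\kappa\big(|S|+\epsilon F(S)\big), \tag{7}$$

where $F(S)$ is the sum of the radii of the branch points of $S$, a point with $b$ outgoing branches being counted $b-1$ times.

*Proof:* We may assume that $S$ extends beyond radius $a_0$, since otherwise $E[N_S]=|S|$. In each occurrence of the skeleton, represent each tip of $S$, at radius $t$, by a path of $\mathcal T_n$ that runs through the corresponding level nodes to ring $\lfloor tn\rfloor$. Two paths that separate at radius $a_j$ in the skeleton agree in $\mathcal T_n$ at least to ring $r_{j-1}$. One occurrence therefore uses at most $n(|S|+\epsilon F(S))+O(1)$ nodes.

Take the union over all occurrences. They are disjoint from ring $r_0$ outward, so $\nu\ge\xi N_S$ beyond $a_0$. Below $a_0$ we have $\nu\le\xi$. Let $D=\int_0^{a_0}(\xi-\nu)\ge0$. The volume is at most $\xi(|S|+\epsilon F(S))-D$, whereas $E[\nu]\ge\xi E[N_S]-D$. Now (6) and $\kappa\ge1$ give (7). □

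Suppose two consecutive forks have radii $r\le r'<9r/8$, where $r=r'$ stands for a fork with three or more branches. Take three strands that separate at these forks and end just beyond $r'$. As their ends approach $r'$, we obtain in the limit

$$E[N_S]\ge\int_0^{r'}\max(1,3t/r')\,dt=\frac{5r'}3,\qquad |S|=2r'-r<\frac{10r'}9,\qquad F(S)\le2|S|.$$

This contradicts (7). Thus the forks are binary and consecutive forks have ratio at least $9/8$.

A fork at radius $r$ is then preceded by an edge of length at least $r/9$, so $F(S)\le9|S|$. Consequently (7) gives $E[N_S]\le c|S|$. Lemma 2 now yields $1/(9a_0)\le Ca_0^{-\beta}$, which is false for large $J$. Hence $\kappa\ge3/2$.

### C. A Tree That Attains the Bound

The construction always forks the oldest strand. The same idea underlies the interval-splitting sequence of de Bruijn and Erdős [8].

In the octant $0\le y<x$, number the $x$ nodes of column $x$ by $y$. In the octant $-x\le y<0$, number them by $|y|-1$. Quarter turns cover the rest of the grid. From one column to the next, one position $s$ forks into positions $s$ and $s+1$. Lower positions keep their numbers, and higher ones move up by one. Any choice of forks gives a shortest-path tree.

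Let $m=\lfloor n^{1/3}\rfloor$ and $M=m^2$, and choose the forks arbitrarily before column $M$. In column $M$, give position $im+j$ the label $M+jm+i$, for $0\le i,j<m$. From then on, the node labeled $x$ forks in column $x$, and its children are labeled $2x$ and $2x+1$. Every other node passes its label to its child. Column $x$ thus carries the labels $x,\dots,2x-1$.

*The family is radial.* Let *block* $i$ consist of the descendants of positions $im,\dots,im+m-1$ of column $M$. Suppose $2^gM\le x<2^{g+1}M$. The number of descendants in column $x$ of an initial label is a nonincreasing function of that label, with values between $2^g$ and $2^{g+1}$. The blocks interleave the labels, so their sizes in column $x$ differ by at most $2^g\le x/M$. Block $i$ therefore occupies slopes of modulus $i/m+O(1/m)$. This gives $e_n=O(n/m+M)=o(n)$.

*The inflation is at most 3/2.* Let $S$ be a rooted subtree, and let $k\in S$ have column $x\ge M$ and label $\ell$. Set $w(k)=2/\ell$ if $S$ contains the last node with that label in the octant of $k$, and $w(k)=1/x$ otherwise. Then $1\le xw(k)\le2$.

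The weights of the children of $k$ in $S$ sum to at most $w(k)$. This is clear within one label. At a fork, the parent has weight $2/\ell$ and each child has weight at most $1/\ell$.

A label $\ell\ge2M$ occupies columns $\lfloor\ell/2\rfloor+1,\dots,\ell$, and the mean of $2x/\ell$ over these columns is at most $3/2+1/\ell$. Smaller labels occupy $o(n^2)$ nodes. Hence

$$\sum_{k\in S,\ x\ge M}xw(k)\le\tfrac32\,\#S+o(n^2).$$

For a general kernel, average the function $xw(k)$ over its level sets. If $\psi$ is a limit kernel, a weak limit $\chi$ of these averages satisfies $\chi\ge\psi$ and $\int\chi\le\frac32\int\psi$. The total weight of each block is nonincreasing from column to column. The angular average of $\chi$ over any sector is therefore nonincreasing in the radius, so $\chi$ is radially nonincreasing almost everywhere. Thus $\psi^*\le\chi$, and Lemma 1 completes the proof of Theorem 1. □

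## IV. ARBITRARY RADIAL TREES

The jump in density at a fork can be avoided if a branch takes two nodes per ring just before it forks. This lengthens the branch, and the next theorem says by how much.

*Theorem 2:* Let a radial family have $\kappa=1$, as every consistent family does. Fix $s<3/2$ and a sector of positive angle with its vertex at the origin. Then there is a $c>0$ such that, for all large $n$, at least $cn^2$ nodes of the sector satisfy $d(k)>s\|k\|$.

*Proof:* Choose $\epsilon\in(0,1/10)$ with $\frac32(1-\epsilon)^5>s$. Let $q=1+\epsilon$, $a_j=q^{j-J}/2$, and $r_j=\lfloor a_jn\rfloor$, with $J$ so large that $a_0\le\epsilon/10$. For $0\le j\le J$, let $L_j$ be the set of nodes at which a branch first reaches ring $r_j$.

Let $\mathcal O$ be the set of nodes with $\|k\|\ge3n/4$. Give $k\in L_j$ the weight $w(k)$ equal to $8n$ times the fraction of $\mathcal O$ that descends from $k$. For $j<J$, this is the total weight of the descendants of $k$ in $L_{j+1}$. Write $w(X)$ for the total weight of a set $X$.

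*Claim 3:* Let $X\subset L_j$. The number of descendants of $X$ between rings $r_j$ and $r_{j+1}$ is

$$\tfrac12 n\,w(X)(a_{j+1}^2-a_j^2)+o(n^2). \tag{8}$$

If $j\ge1$, the number of nodes on the paths from $L_{j-1}$ to $X$ is at least

$$\tfrac12 n\,w(X)(a_j^2-a_{j-1}^2)-o(n^2). \tag{9}$$

To see this, let $U$ be the set of descendants of $X$, with limiting profile $\nu$. The complement of $U$ is a rooted subtree with profile $8r-\nu$, so $\nu(r)/r$ is nondecreasing. Adding the ancestors of $X$ to $U$ also gives a rooted subtree, and changes nothing beyond ring $r_j$. So $\nu(r)/r$ is nonincreasing on $(a_j,1)$ as well. It is therefore constant there, with value $\lim w(X)/n$. This proves (8).

For the second subtree, the profile divided by $r$ is at least this constant on $(a_{j-1},a_j)$. Since the family is radial, $U$ has no nodes inside ring $r_j-e_n$. The required nodes must therefore lie on the paths from $L_{j-1}$ to $X$. This proves (9).

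Call $k\in L_j$ *bad* if one of the following holds:

1. $0<w(k)a_j<1-\epsilon$.
2. $j<J$, $w(k)a_j<2$, and $k$ has a descendant of the first kind in $L_{j+1}$.
3. $j\ge1$, and the path from $L_{j-1}$ to $k$ has fewer than $\frac12(1-\epsilon)n\,w(k)(a_j^2-a_{j-1}^2)$ edges.

A node of the first kind has a descendant in every ring from $r_j$ to $r_{j+1}$. For the set $X$ of these nodes in $L_j$, (8) gives $|X|\le(1-\epsilon)(1+\epsilon/2)|X|+o(n)$. Thus there are $o(n)$ nodes of the first two kinds, each of bounded weight. By (9), the nodes of the third kind have total weight $o(n)$. All but $o(n^2)$ nodes of $\mathcal O$ therefore have no bad ancestor.

Take such a node. Let $k_j\in L_j$ be its ancestors, and put $u_j=w(k_j)a_j\ge1-\epsilon$. Call $j$ *high* if $qu_j\ge2(1-\epsilon)$. If $j<J$ is not high, each descendant of $k_j$ in $L_{j+1}$ of positive weight has weight above $w(k_j)/2$. There is then only one, so $w(k_{j+1})=w(k_j)$. It follows that for every $i$ with $a_i\le1/4$ there is a high $j\ge i$ with $a_j<2a_i$.

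Let $i<j$ be consecutive high indices. The nodes $k_{i+1},\dots,k_j$ have a common weight $w$, with $wa_i\ge(1-\epsilon)^2$ and $wa_j\ge2(1-\epsilon)^2$. None of them is of the third kind, so

$$d(k_j)-d(k_i)\ge(1-\epsilon)\,n\,(a_j-a_i)\,\frac{wa_i+wa_j}2\ge\frac32(1-\epsilon)^3n\,(a_j-a_i).$$

The first high index has radius below $2a_0\le\epsilon/5$, and some high $j$ has $a_j\ge1/5$. Summing up to this $j$ gives $d(k_j)\ge\frac32(1-\epsilon)^4a_jn$.

Apply this to the nodes of $\mathcal O$ in a strictly narrower sector. For some $j$, the resulting nodes $k_j$ have total weight at least a positive constant times $n$. By (8), they have at least $cn^2$ descendants between rings $r_j$ and $r_{j+1}$. Each of these has $d(k)\ge\frac32(1-\epsilon)^5\|k\|$. For large $n$ they lie in the given sector, because the family is radial. □

*Corollary 1:* A radial family is not consistent if $|x|$ and $|y|$ are both nondecreasing along every branch.

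*Proof:* In the sector $|y|\le x/4$ we have $d(k)\le|x|+|y|\le\frac54\|k\|$. □

This includes the monotone digital ray trees of [3]–[6].

## V. A CONSISTENT TREE

### A. The Sector Tree

For $M=1,2,4,\dots$ and $-M\le i<M$, define the *cell*

$$\mathcal C(M,i)=\{(x,y):\ M\le x<2M,\ \ i\le My/x<i+1\}. \tag{10}$$

The cells and their quarter turns partition the nodes other than the origin. Similar dyadic zones appear in [6], and winding branches appear in [4]. We join *all* nodes of a cell into one path, so that a kernel cannot cross the cell without paying for its whole area.

**Sector Tree Construction**

```
Input:  n
Output: parent pointers p(k)

for M = 1, 2, 4, ... with M <= n, and i = -M, ..., M-1 do
    List the nodes of C(M,i) with x <= n by increasing x,
        breaking ties by increasing |y|
    Make each node on the list the parent of the next
    if M = 1 then attach the first node to the origin
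    else attach it to the last node of C(M/2, floor(i/2))
end for
Repeat for the three quarter turns
```

All edges join neighbors. For $M\le x\le2M$, column $x$ of the sector in (10) has one or two nodes. The least and the greatest $|y|$ each grow by 0 or 1 from one column to the next. Hence the last node of a column is adjacent to every node of the next column in the sector. In column $2M$, these are the first nodes of the two child cells.

Each ancestor of $k$ lies in a sector that contains $k$ and is less than two units wide at that ancestor. The family is therefore radial, with $e_n=2$.

*Theorem 3:* The sector trees have the following properties.

1. The mean over all nodes of $\max(0,\,d(k)-\frac32\|k\|)$ is $O(\log^3n)$.
2. $V_n(B,\alpha)\to V(B,\alpha)$ for every continuous $B\ge0$ and every $\alpha>0$.
3. If $B$ is Lipschitz, the error is $O(n^{-2/3})$. If in addition $B$ attains its maximum only at the origin, the error is $O(n^{-1}\log^2n)$. The constants depend on $B$ and $\alpha$.

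By Part 1, for each $s>3/2$ only $o(n^2)$ nodes have $d(k)>s\|k\|$. So the constant in Theorem 2 cannot be raised.

The last case of Part 3 covers every nonzero signal of finite rms duration and bandwidth. The AF of such a signal has bounded gradient. Its modulus peaks only at the origin, because a nontrivial time-frequency shift has no finite-energy eigenfunction.

### B. Analysis of the Error

Let $N(X)$ be the number of nodes of a cell in columns $M,\dots,X$, and define

$$\Delta(M,i)=1+\max_{M\le X<2M}\Big|N(X)-\sum_{x=M}^X\frac xM\Big|.$$

The next lemma is a standard exponential-sum estimate; compare [9].

*Lemma 3:* $\sum_i\Delta(M,i)=O(M\log^22M)$.

*Proof:* Let $\sigma(t)=\lceil t/M\rceil-t/M$. Column $x$ of the cell has $x/M+\sigma((i+1)x)-\sigma(ix)$ nodes. Expand $\sigma$ in its discrete Fourier series modulo $M$. The constant term cancels. For $1\le j\le M/2$, the coefficients at frequencies $\pm j$ have modulus $1/(2M\sin(\pi j/M))\le1/(4j)$.

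The corresponding geometric sums over $x$ are at most $\min(M,1/|\sin(\pi ij/M)|)$. Summed over $i$, these bounds give $O(M[\gcd(j,M)+\log2M])$. Finally, since $M$ is a power of two,

$$\sum_{j\le M/2}\frac{\gcd(j,M)+\log2M}{j}=O(\log^22M).\qquad\square$$

*Proof of Theorem 3:* The mean of $x/M$ over any initial run of columns of a cell is at most $3/2$. So $d(k)-\frac32\|k\|$ is at most the sum of $\Delta$ over the cells met by the branch to $k$. A cell of scale $M$ has $O(n^2/M)$ descendants. Lemma 3, summed over the $O(\log n)$ scales, proves Part 1.

Now let $g$ be Lipschitz on $W$. Define

$$H_n(g)=\max_S\ n^{-2}\sum_{k\in S}g(k/n),\qquad H(g)=\sup_\psi\int g\psi,$$

where $S$ ranges over rooted subtrees and $\psi$ over radially nonincreasing kernels with values in $[0,1]$.

Consider an initial part of the path through a cell, ending in column $X$. Let $Z$ be the region (10), cut off at an abscissa that is at most $n$ and within one unit of $X$. Then

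$$\Big|\sum g(k/n)-\int_Z g(z/n)\,dz\Big|=O(\Delta(M,i)). \tag{11}$$

Indeed, replacing $g$ by its values on one ray of the cell changes both terms by $O(M/n)$. Summation by parts along that ray then gives (11). By Lemma 3, these errors total $O(n\log^2n)$ over all cells.

A rooted subtree meets each cell in an initial part, and it enters a cell only if it fills the parent cell. Represent a filled cell by its whole region. Together with the square $\|z\|\le1$, the regions $Z$ then form a star-shaped set. Therefore

$$H_n(g)\le H(g)+O(n^{-1}\log^2n). \tag{12}$$

For the reverse inequality, let $I(\zeta,R)=\int_0^Rg(r\zeta)\,r\,dr$. Then $H(g)\le\int_{\partial W}\max_RI(\zeta,R)\,d\zeta$. For $1/n\le b\le1$, restricting the maximum to $R\ge b$ loses $O(b^2)$. It loses nothing if $g\ge0$ on $\|z\|\le b$.

Let $M$ be the power of two in $(bn/2,bn]$. In each sector of scale $M$, choose one ray and use its best radius $R\ge b$ throughout the sector. Since $I$ is Lipschitz in $\zeta$, this loses $O(1/M)$. The nodes of the resulting region form a rooted subtree, so (11) gives

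$$H_n(g)\ge H(g)-O\Big(\frac{\log^2n}n+\frac1{bn}+b^2\Big). \tag{13}$$

The term $b^2$ is absent if $g\ge0$ on $\|z\|\le b$.

By Lagrange duality,

$$V=\min_{\lambda\ge0}\,[\lambda\alpha+H(B-\lambda)],\qquad V_n=\min_{\lambda\ge0}\,[\lambda\alpha+H_n(B-\lambda)], \tag{14}$$

and we may take $\lambda\le\max B$. For Lipschitz $B$, the choice $b=n^{-1/3}$ gives $|V_n-V|=O(n^{-2/3})$. Part 2 follows by uniform approximation of $B$.

If $B$ peaks only at the origin, then $V<\alpha B(0)$. The discrete minimizer $\lambda_n$ in (14) satisfies $\lambda_n(\alpha-n^{-2})\le V_n\to V$. Hence, for large $n$, we have $B-\lambda_n\ge0$ on a fixed square $\|z\|\le b$. Using this $b$ in (13) completes Part 3. □

### C. Computational Complexity

The sector tree is built in $O(Q)$ time, where $Q=(2n+1)^2$. It does not depend on the signal. Since the CSSA accepts any tree, the kernel is still computed in $O(Q\log Q)$ time [1, Theorems 2 and 5].

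## VI. CONCLUSION

Keeping the branches of a tree close to rays does not make the discrete optimal-kernel problem converge. Among radial eight-neighbor trees, shortest-path branches inflate the kernel volume by at least one half in the worst case. Removing the inflation requires branches that are longer by one half, in the sense of Theorem 2. Both bounds are attained.

For the sector tree, every limit of optimal discrete kernels solves LPC, by Lemma 1 and Theorem 3. If LPC has a unique solution and it takes only the values 1 and 0, this weak convergence is convergence in mean.

The negative results are worst-case statements. The signals that prove them consist of one strong Gaussian pulse and finitely many weak ones. We have not estimated the error for typical signals, nor the inflation of the particular tree drawn in [1]. The least inflation possible for branch lengths between the two extremes remains open.

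## APPENDIX I
## PROOF OF LEMMA 1

Suppose (5) holds for all limit kernels. If $\psi$ is a limit of optimal kernels of LPD, then $\int B\psi\le\int B\psi^*\le V(B,c\alpha)$. This gives (4).

Conversely, suppose a limit kernel $\psi$ violates (5). We construct a signal that violates (4), using Euclidean polar coordinates.

*Choice of a ray.* For a unit vector $e$, let $m(e)=\int\psi(re)\,r\,dr$. On a set of directions of positive measure, $\int\psi^*(re)\,r\,dr>c\,m(e)$. Choose such an $e$ that is a Lebesgue point of $m$ and for which almost every point $re$ is a Lebesgue point of $\psi$.

There are radii $0=t_0<t_1<\dots<t_l$ such that $z_i=t_ie$, $i\ge1$, are Lebesgue points interior to $W$ and

$$\Gamma:=\sum_{i=1}^l\psi(z_i)\,\frac{t_i^2-t_{i-1}^2}2>c\,m(e). \tag{15}$$

To find them, take a fine mesh of the ray. Beyond each mesh point, select a Lebesgue point where $\psi$ nearly attains the value of $\psi^*$ at that mesh point. Discard any selected point at which $\psi$ is smaller than at a later one. Then $\Gamma$ is at least a lower Riemann sum for $\int\psi^*(re)\,r\,dr$, up to an arbitrarily small error.

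Fix $\eta>0$ with $\exp(-\eta^2)\,\Gamma>c\,m(e)$. Below, $o(1)$ refers to $\rho\to\infty$.

*The signal.* Let $g(t)=\pi^{-1/4}\exp(-t^2/2)$, whose AF has modulus $\exp(-(\theta^2+\tau^2)/4)$. Let $g_i$ be a time-frequency shift of $g$ whose cross-AF with $g$ is centered at $\rho z_i$. Take the signal

$$g+\rho^{-2}\sum_i\sqrt{b_i}\,g_i,\qquad b_i=\frac{t_i^2-t_{i-1}^2}{2\sqrt{2\pi}\,t_i},$$

and let $B(z)=|A(\rho z)|^2$. Put $\lambda=\rho^{-5}$, and let $D$ be the disk of radius $\rho^{-3/4}$ about the origin.

Outside $D$, the AF of $g$ and the terms involving two weak pulses are $O(\rho^{-4})$. Products of Gaussians with different centers are exponentially small. So, uniformly on $W\setminus D$,

$$\frac{B(z)}\lambda=\rho\sum_{i,\pm}b_i\exp\big(-\rho^2|z\mp z_i|^2/2\big)+o(1). \tag{16}$$

*The continuous value.* On any ray, only one of the two signs contributes more than $o(1)$. Against $r\,dr$, the $i$th term has integral at most $(t_i^2-t_{i-1}^2)/2+o(1)$, and it is negligible for $r<t_i-\rho^{-1/2}$. The integral of $B$ along the ray from the edge of $D$ to radius $R$ is therefore at most $(1+o(1))\lambda R^2/2$, uniformly in the ray and in $R$. A nonincreasing kernel on a ray is a mixture of indicators of initial segments. Hence

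$$V(B,c\alpha)\le\int_DB+(1+o(1))\,\lambda c\alpha. \tag{17}$$

*The discrete value.* Let $C$ be the sector of $W$ within angle $\eta/\rho$ of $e$. Let $\phi$ equal 1 on $D$, $\psi$ on $C\setminus D$, and 0 elsewhere.

Then $\phi$ is a limit kernel. To see this, modify kernels $\Psi_n$ converging to $\psi$ in the same way, and then replace the value at each node by the maximum over its descendants. The result is tree-nonincreasing. Since $C$ and $D$ are star-shaped and the family is radial, the last step changes values only within distance $e_n/n$ of their boundaries.

The disk has area $o(1/\rho)$. By the Lebesgue point properties,

$$\int\phi=\frac{2\eta}\rho\,\big(m(e)+o(1)\big),\qquad 
\int B\phi\ge\int_DB+\lambda\,\frac{2\eta}\rho\,\big(\exp(-\eta^2)\,\Gamma-o(1)\big). \tag{18}$$

The second estimate uses (16) and the bound $|z-z_i|^2\le(|z|-t_i)^2+2\eta^2/\rho^2$ on $C$.

Fix a large $\rho$, and take $\alpha$ slightly above $\int\phi$. Then (17) and (18) give $\limsup V_n(B,\alpha)\ge\int B\phi>V(B,c\alpha)$. □

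## APPENDIX II
## PROOF OF LEMMA 2

We assign a potential to each fork and show that the total potential shrinks from one generation of forks to the next. Let $r(v)$ denote the radius of a point $v$.

We use only subtrees that stop short of the leaves. For these, count each fork twice in $N_S$, and replace the essential supremum in $E$ by a supremum. The hypothesis $E[N_S]\le c|S|$ still holds, as one sees by attaching stubs of vanishing length.

Define

$$P(v)=r(v)+4\sup_S\big(E[N_S]-\tfrac32|S|\big),$$

where $S$ ranges over rooted subtrees that contain $v$ and stay within radius $r(v)$. With $\eta=\min(0.1,\,6-4c)$, the hypothesis gives

$$P(v)\le(1-\eta)\,r(v). \tag{19}$$

Suppose a subtree of length $\ell$ grows outward from a point $v$ at radius $t$, stays within radius $r$, and has count at least $k$ at radius $r$. Attaching it raises $E$ by at least $k(r^2-t^2)/(2r)$. So each of its points $v'$ at radius $r$ satisfies

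$$P(v')\ge P(v)+(r-t)+\frac{2k(r^2-t^2)}r-6\ell. \tag{20}$$

Attaching a single path raises $E$ by at least its length, which gives

$$P(v')\ge P(v)-(r-t),\qquad\text{and in particular}\qquad P(v)\ge-r(v). \tag{21}$$

Call a fork $f$ *long* if its incoming edge starts at radius at most $r(f)/2$, and *short* otherwise. For a short fork, put $G(f)=P(f)$. For a long fork, put $G(f)=P(v)+r(f)/2$, where $v$ is the point of the incoming edge at radius $r(f)/2$. By (20), $G(f)\le P(f)$ in both cases.

Call $f$ *slack* if it is short and $G(f)<0.81\,r(f)$. Let $K(f)=1.18$ for slack forks and $K(f)=1$ for all others. The *potential* of $f$ is $K(f)/G(f)$.

*Claim 4:* Let $\eta'=\min(\eta/2,10^{-3})$. If $G(f)>0$, the potentials of the forks that immediately follow $f$ sum to at most $1-\eta'$ times the potential of $f$.

*Proof:* Rescale so that $r(f)=1$, and write $p=G(f)$. Let the following forks $f_i$ have radii $a_i\ge9/8$. Put $u_i=G(f_i)$ and $h_i=K(f_i)\,p/u_i$. We must show that $\sum h_i\le(1-\eta')K(f)$.

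Define the nondecreasing function $\delta(a)=5-a-4/a$ for $1\le a\le2$, with $\delta(a)=1$ for $a\ge2$. Inequality (20) for short $f_i$, and (21) for long $f_i$, give

$$p+\delta(a_i)\le u_i\le(1-\eta)a_i. \tag{22}$$

If $a_i\le2$, it follows that $p\le\mu(a_i)$, where $\mu(a)=2a+4/a-5$. This function is convex, with its minimum at $\sqrt2$.

On $[1,2]$, the ratio $\delta(a)/a$ increases up to $a=1.6$ and then decreases. We use the following lower bounds.

| $a$ | $9/8$ | $1.166$ | $5/4$ | $4/3$ | $1.43$ | $1.8$ | $2$ |
|---|---|---|---|---|---|---|---|
| $\delta(a)/a\ge$ | $0.283$ | $0.346$ | $0.44$ | $0.5$ | $0.54$ | $0.54$ | $0.5$ |

Whenever $u_i\ge p+\gamma a_i$ with $\gamma\ge0$, we have

$$h_i\le\begin{cases}1.18\,(1-\gamma/0.81),&f_i\text{ slack},\\[2pt] 1-\gamma/(1-\eta),&\text{otherwise}.\end{cases} \tag{23}$$

For long $f_i$ we also have $h_i\le p/(p+1)$, with $p\le1-\eta$. Consequently,

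$$a_i\ge4/3\ \Longrightarrow\ h_i\le\tfrac12-\tfrac\eta4,\ \text{ and } h_i\le0.452\text{ if }f_i\text{ is slack}. \tag{24}$$

If only one fork follows $f$, then (23) and (24) give $h_1<0.77$. Suppose there are two, with $a_1\le a_2$. By (24), we may assume $a_1<4/3$.

Apply (20) to two subtrees that start at radius $t\le1$ on the branch to $f$. The first follows both branches from $f$ to radius $a_1$; it has $k=3$ and $\ell=2a_1-1-t$. The second follows both branches from $f_1$, and the edge to $f_2$, up to radius $a_2$; it has $k=4$ and $\ell=3a_2-a_1-1-t$.

Take $t=a_1/3$ in the first and $t=a_2/4$ in the second. Using (21) and (19), we obtain

$$u_1\ge6-\tfrac{13}3a_1,\qquad a_2\ge\tfrac{12}{19}(1+a_1)>\tfrac43. \tag{25}$$

The second bound is trivial if $a_2>4$. If $f$ is long, we may instead take $t=1/2$, where $P=p-1/2$. This gives

$$u_1\ge p+8-5a_1-\frac3{2a_1},\qquad 10a_2+\frac2{a_2}\ge8+p+6a_1. \tag{26}$$

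By (25), the bounds (24) apply to $f_2$. Since $p\le\mu(9/8)<0.81$, the fork $f$ is either slack or long.

*Case 1: $f$ is slack.* It suffices to show $h_1+h_2\le1.177$.

- Suppose $f_1$ is slack. Then (25) forces $a_1>1.166$, so $h_1\le0.676$ by (23). Also $h_2\le0.5$.
- Suppose $f_1$ is not slack and $a_2<1.43$. Then $p\le\mu(a_2)\le2/3$, so $h_1\le p/(p+\delta(9/8))\le0.677$. Again $h_2\le0.5$.
- Suppose $f_1$ is not slack and $a_2\ge1.43$. Then $h_1\le0.717$ by (23), and $h_2\le0.46$. The latter follows from (24) if $f_2$ is slack. Otherwise it follows from (23) when $a_2\le1.8$, and from $h_2\le0.81/(0.81+\delta(1.8))$ when $a_2>1.8$.

*Case 2: $f$ is long.* It suffices to show $h_1+h_2\le0.999$. Using (26) for $a_1\le5/4$ and (22) for $a_1\ge5/4$, we find

$$u_1\ge p+0.55,\qquad u_1\ge p+0.44a_1,\qquad p\le0.7.$$

- Suppose $f_1$ is slack. Then $h_1\le0.54$ and $p<0.37a_1<1/2$. Hence $h_2\le\max(0.452,\,p/(p+2/3))=0.452$.
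- Suppose only $f_2$ is slack. Then $p<0.31a_2<0.62$. Hence $h_1\le0.62/1.17<0.53$, and $h_2\le0.452$.
- Suppose neither is slack. Then
$$1-h_1-h_2\ge\frac{0.55\,\delta(a_2)-p^2}{(p+0.55)(p+\delta(a_2))}.$$
Since $2/3\le\delta(a_2)\le1$, the right side exceeds $10^{-3}$ provided that
$$p^2\le0.99\cdot0.55\,\delta(a_2). \tag{27}$$

It remains to prove (27). It holds if $p\le0.6$. It also holds if $a_2\ge1.6$, since then $\delta(a_2)\ge0.9$ and $p\le0.7$.

Suppose $p>0.6$ and $a_2<1.6$. The first inequality of (26), with $u_1\le a_1$, gives $a_1>1.23$. The second then gives $a_2>1.46$. On $[1.46,1.6]$, the function $\mu^2$ is convex and $\delta$ is concave. So $\mu^2\le0.5445\,\delta$ holds throughout this interval once it holds at the endpoints:

$$\mu(1.46)^2<0.4353<0.5445\,\delta(1.46),\qquad \mu(1.6)^2=0.49<0.5445\,\delta(1.6).$$

Since $p\le\mu(a_2)$, inequality (27) follows. □

Let the first fork have generation 0. It is long, so $G\ge0$ there by (21). The lower bound in (22) then gives $G\ge0.3a_0$ at every later fork. The total potential of generation 1 is thus at most $8/a_0$. Every potential is at least 1, because $G(f)\le r(f)\le1$.

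By Claim 4, the number of forks in generation $g\ge1$ is at most

$$\min\big(2^g,\ 8(1-\eta')^{g-1}/a_0\big).$$

Use the first bound for $g\le\frac12\log_2(1/a_0)$ and the second for larger $g$. The total is $O(a_0^{-\beta})$ for some $\beta<1$, with constants that depend only on $c$. The number of leaves exceeds the number of forks by one, which proves Lemma 2. □

## REFERENCES

[1] R. G. Baraniuk and D. L. Jones, "A signal-dependent time-frequency representation: Fast algorithm for optimal kernel design," *IEEE Trans. Signal Processing*, vol. 42, pp. 134–146, Jan. 1994.

[2] R. G. Baraniuk and D. L. Jones, "A signal-dependent time-frequency representation: Optimal kernel design," *IEEE Trans. Signal Processing*, vol. 41, pp. 1589–1602, Apr. 1993.

[3] M. G. Luby, "Grid geometries which preserve properties of Euclidean geometry: A study of graphics line drawing algorithms," in *NATO Conf. on Graphics/CAD*, 1987, pp. 397–432.

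[4] J. Chun, M. Korman, M. Nöllenburg, and T. Tokuyama, "Consistent digital rays," *Discrete Comput. Geom.*, vol. 42, pp. 359–378, 2009.

[5] M.-K. Chiu, M. Korman, M. Suderland, and T. Tokuyama, "Distance bounds for high dimensional consistent digital rays and 2-D partially-consistent digital rays," *Discrete Comput. Geom.*, vol. 68, pp. 902–944, 2022.

[6] M. Gibson-Lopez and S. Zamarripa, "Optimal bounds for weak consistent digital rays in 2D," in *Proc. SWAT 2022*, LIPIcs vol. 227, art. 26; arXiv:2205.03450.

[7] P. Choné and H. V. J. Le Meur, "Non-convergence result for conformal approximation of variational problems subject to a convexity constraint," *Numer. Funct. Anal. Optim.*, vol. 22, pp. 529–547, 2001.

[8] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Indag. Math.*, vol. 11, pp. 46–49, 1949.

[9] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. New York: Wiley, 1974.
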